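# Risk Sharing in Matrix-Valued Linear-Quadratic Mean-Field-Type Games: The Cooperative Well-Posedness Domain and the Need for Nonlinear Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ risk-averse decision-makers who steer a matrix-valued linear system of conditional mean-field type over a finite horizon, from a deterministic initial state. The coefficients are switched by an observed, irreducible, finite Markov chain. Each decision-maker has its own convex quadratic cost and its own risk index. We ask for which indices cooperation can make all the exponential costs finite.

For additive Brownian noise we determine this domain up to its boundary: it is the set on which a convexified, set-valued Riccati flow does not blow up. Its closure does not depend on the switching rates. It is exactly the feasibility set of a multi-objective disturbance attenuation problem with nonlinear controllers and adversarial switching. With a single regime, restricting to linear strategies shrinks the closure by a factor of at most $n$, and a loss of order $n$ does occur. If the noise has a nonzero Poisson part and the terminal weights are positive definite, the domain is empty.

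## 1 Introduction

The exponential criterion $\frac1\lambda\log\mathbb E e^{\lambda L}$ is a standard model of aversion to the risk in a loss $L$. For quadratic losses and Gaussian noise, it can be infinite under every strategy once $\lambda$ is large. The critical index measures how light the tail of $L$ can be made by control. For one decision-maker and deterministic coefficients, it is the blow-up threshold of a Riccati equation, linear feedback is optimal below it, and it corresponds to the optimal $H_\infty$ level [2, 3].

Risk-sensitive problems of mean-field type were studied by a maximum principle in [4] and by adjoint equations in [5]. Barreiro-Gomez, Duncan and Tembine [1] treated matrix-valued linear-quadratic games by completion of squares. One of their main conclusions is that cooperation enlarges the well-posedness domain, because the population shares the risk. They reach it by comparing two sufficient conditions for the solvability of Riccati equations, with a single regime and no jumps. Their cooperating agents pool their costs and adopt one common index.

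The goal of this work is to find the domain itself. We let each agent keep its own cost and its own index, and we restore the regime switching and the jumps of the model in [1].

Both steps leave the classical theory. With switching, Runolfsson [6] related the risk-sensitive problem to a stochastic game. Moon and Başar [7] showed that quadratic value functions fail, as does the equivalence with $H_\infty$ control of the Markov jump system. On the robust side, design with several $H_\infty$ objectives [8] and attenuation under switching [9] have been developed for linear controllers. To our knowledge, no exact criterion was available for several risk indices, or for one index with switching.

### Our contribution

- Without jumps, Theorem 1 determines the domain up to its boundary. The Riccati equation is replaced by a convex set of pairs (Pareto weight, matrix), transported by all the Riccati flows at once.
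- Corollary 1 gives the exact law of risk sharing when the state weights are arbitrary. The noise ellipsoid must lie in the Minkowski sum of the agents' control ellipsoids.
- For a single regime, Theorem 2 shows that linear strategies can lose a factor of order $n$ in the indices, and no more.
- Theorem 3 identifies the robust problem that corresponds to the closure of the domain.
- Proposition 1 shows that jumps empty the domain when the terminal weights are positive definite.

| Risk-sensitive cooperation | [1] | This work |
|---|---|---|
| Risk indices | one, for the pooled cost | one per agent |
| Regimes | one | irreducible finite chain |
| Criterion | sufficient | exact up to the boundary |
| Strategies obtained | linear | nonlinear in general |
| Poisson jumps | excluded | ill-posed for definite terminal weights |

Several ideas are borrowed. The duality between exponential costs and relative entropy is classical [10], and so is the entropy bound for a Girsanov drift [11]. Convexification by gradual disclosure of a hidden parameter comes from games with incomplete information [12, 13]. Sets of matrices propagated by several Riccati flows appear in max-plus methods [14]. Our main example rests on Kashin's theorem [15], used to spread a vector over coefficients as in [16]. The static gap between set containment and its linear relaxation is studied in [17].

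Section 2 formulates the problem and Section 3 states the main results. Section 4 treats the link with robustness. Section 5 contains the proofs.

### Notation and Preliminaries

We write $X^*$ for the transpose, $\langle X,Y\rangle=\operatorname{tr}(X^*Y)$ and $|X|^2=\langle X,X\rangle$. Time integrals without limits are over $[0,T]$. Let
$$\Delta=\Big\{\pi\in\mathbb R^n:\ \pi_i>0,\ \sum_i\pi_i=1\Big\}.$$
The relative entropy of $\mathbb Q$ with respect to the reference probability $\mathbb P$ is $\operatorname{Ent}(\mathbb Q)$. If $g$ is nonnegative or $\mathbb Q$-integrable, then
$$\mathbb E^{\mathbb Q}g\le\log\mathbb Ee^{g}+\operatorname{Ent}(\mathbb Q).\tag{1}$$

## 2 Problem Formulation

The model has three independent sources of randomness:

- an irreducible, time-homogeneous Markov chain $s(\cdot)$ on a finite set $\mathcal S$, with $s(0)$ fixed;
- a standard Brownian motion $W$ in $\mathbb R^{d_0\times m}$;
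- a compensated Poisson measure $\tilde N$ with intensity $dt\,\nu(d\theta)$.

Decision-maker $i$ chooses a square-integrable process $U_i$ in $\mathbb R^{d_i\times m}$, progressive for the augmented filtration $(\mathcal F_t)$ of these sources. A bar denotes conditional expectation given the history of $s$. The state $X\in\mathbb R^{d\times m}$ starts from a deterministic matrix and solves
$$dX=\Big[A(X-\bar X)+\hat A\bar X+\sum_j\big(B_j(U_j-\bar U_j)+\hat B_j\bar U_j\big)\Big]dt+S\,dW+\int_\Theta M(\theta)\tilde N(dt,d\theta).$$
With $x=X-\bar X$ and $u_i=U_i-\bar U_i$, the cost of decision-maker $i$ is
$$L_i=\ell_i(x,u)+\langle\hat G_i\bar X(T),\bar X(T)\rangle+\int\big(\langle\hat Q_i\bar X,\bar X\rangle+\langle\hat R_i\bar U_i,\bar U_i\rangle\big)dt,$$
where
$$\ell_i(x,u)=\langle G_ix(T),x(T)\rangle+\int\big(\langle Q_ix,x\rangle+\langle R_iu_i,u_i\rangle\big)dt.\tag{2}$$

The terminal weights depend on $s(T)$. The other matrix coefficients depend on $(t,s(t))$ and are bounded, right-continuous and piecewise continuous in $t$. All weights are symmetric and positive semidefinite, and $R_i,\hat R_i$ are uniformly positive definite. The jump coefficient $M(t,s,\theta)$ is only required to be square-integrable for $dt\,\nu(d\theta)$.

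This is the model of [1], with rectangular matrices allowed. **Except in Proposition 1, we take $M=0$ and remove $\tilde N$ from the model.**

### 2.1 Risk-Sensitive

**Definition 1 (Cooperative well-posedness domain).** The set $\mathcal D$ consists of the $\lambda\in(0,\infty)^n$ for which some profile $U$ satisfies $\mathbb Ee^{\lambda_iL_i}<\infty$ for every $i$. Its closure in $(0,\infty)^n$ is $\overline{\mathcal D}$.

Since $L_i\ge0$, we have $\lambda\in\overline{\mathcal D}$ if and only if $c\lambda\in\mathcal D$ for all $c\in(0,1)$.

Outside $\mathcal D$, no equilibrium or agreement on strategies gives everyone a finite cost. Inside $\mathcal D$, for any positive weights $w_i$, the functional $\sum_iw_i\mathbb Ee^{\lambda_iL_i}$ is proper, strictly convex, coercive and lower semicontinuous. It therefore has a unique minimizer, which is Pareto optimal. The pooled problem of [1] is the case of one decision-maker with the stacked control and the cost $\sum_iL_i$.

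**Definition 2 (Linear strategies).** Suppose there is a single regime. A profile is linear if
$$U(t)=a(t)+\int_0^t\Gamma(t,r)[dW(r)],$$
with deterministic $a$ and deterministic linear maps $\Gamma(t,r)$. Restricting Definition 1 to such profiles gives $\mathcal D_{\rm lin}$.

This class contains affine feedback with memory. In particular, it contains the risk-sensitive Nash and cooperative solutions of [1].

### 2.2 Adversarial

A *perturbation* is a pair consisting of $v\in L^2([0,T];\mathbb R^{d_0\times m})$ and a measurable signal $\sigma:[0,T]\to\mathcal S$. It drives the system
$$\dot x=Ax+\sum_jB_ju_j+Sv,\qquad x(0)=0,\tag{3}$$
with the coefficients in (2) and (3) evaluated along $\sigma$. A *causal rule* assigns a control $u\in L^2$ to each perturbation, so that perturbations agreeing a.e. on $[0,t]$ receive controls agreeing a.e. on $[0,t]$. The rule need not be linear.

**Definition 3 (Attenuation domain).** The set $\mathcal A$ consists of the $\lambda\in(0,\infty)^n$ for which some causal rule satisfies
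$$\lambda_i\ell_i(x,u)\le\tfrac12\int|v|^2dt\qquad\text{for every }i\text{ and every perturbation.}\tag{4}$$

## 3 Main Results

### 3.1 The Well-Posedness Domain

Fix $\lambda$. For $\pi\in\Delta$, put
$$Q_\pi=\sum_i\pi_i\lambda_iQ_i,\qquad G_\pi=\sum_i\pi_i\lambda_iG_i,\qquad H_\pi=\sum_i\frac{B_iR_i^{-1}B_i^*}{\pi_i\lambda_i}-2SS^*.$$
For a frozen weight $\pi$ and a frozen regime $s$, consider the Riccati equation
$$\dot P+A^*P+PA+Q_\pi-PH_\pi P=0.\tag{5}$$

**Definition 4 (Convexified Riccati flow).** Let $(\mathcal K(t))_{0\le t\le T}$ be the smallest family of sets of pairs $(\pi,P)$, with $\pi\in\Delta$ and $P$ symmetric, such that:

- **(K1)** $(\pi,G_\pi(s))\in\mathcal K(T)$ for all $\pi$ and $s$.
- **(K2)** Each $\mathcal K(t)$ is convex.
- **(K3)** If $(\pi,P')\in\mathcal K(t')$, $s\in\mathcal S$, and the solution of (5) with $P(t')=P'$ exists on $[t,t']$, then $(\pi,P(t))\in\mathcal K(t)$.

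We write $\lambda\in\mathcal R$ if every solution started as in (K3) exists on the whole of $[0,t']$.

**Theorem 1.** *Under the assumptions of Section 2, with no jumps:*

1. *If $\lambda\in\mathcal R$, then $c\lambda\in\mathcal D$ for every $c\in(0,1)$.*
2. *If $\lambda\notin\mathcal R$, then $c\lambda\notin\mathcal D$ for every $c>1$.*

*Thus $\lambda\in\overline{\mathcal D}$ if and only if $c\lambda\in\mathcal R$ for all $c\in(0,1)$. In particular, $\overline{\mathcal D}$ does not depend on the transition rates, the hatted coefficients, the initial data, or the number $m$ of columns.*

**Remark 1 (Fixed Pareto weights are not enough).** Condition (K2) matters even with one regime. Take $n=d=2$, $m=1$, $T=2$, $A=Q_i=B_2=0$, $R_i=1$ and $\lambda=(\mu,\mu)$. Let the terminal cost of agent $i$ be $x_i(T)^2$. On $[0,1)$ let $B_1=(1,-1)^*$ and $SS^*=(1,1)^*(1,1)$. On $[1,2]$ let $B_1=0$ and $S=I$.

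For fixed $\pi$, equation (5) gives $P(t)^{-1}=G_\pi^{-1}+\int_t^2H_\pi$. At $t=0$, the quadratic form of the right side is at least
$$(\mu^{-1}-3)(p_1+p_2)^2+(\mu^{-1}-1)(p_1-p_2)^2.$$
For $\mu<1/3$ the right side is positive definite at $t=0,1,2$, hence throughout. So every weighted-sum problem is well posed for $\mu<1/3$.

The true threshold is $1/4$. Whatever the control, $z=(x_1(1)+x_2(1))/2$ is standard normal, and $\max_i|x_i(1)|\ge|z|$. For $\mu<1/2$ this gives
$$\sum_i\mathbb Ee^{\mu x_i(2)^2}\ge\mathbb Ee^{\mu z^2/(1-2\mu)},$$
which is infinite when $\mu\ge1/4$. The zero control works for $\mu<1/4$.

### 3.2 Risk Sharing

**Corollary 1.** *Assume there are no jumps, and fix $A,B_i,R_i,S$. A vector $\lambda$ belongs to $\overline{\mathcal D}$ for every choice of the state weights $Q_i,G_i$ if and only if*
$$\sqrt2\,|S^*p|\le\sum_{i=1}^n\lambda_i^{-1/2}\,\big|R_i^{-1/2}B_i^*p\big|\qquad\text{for all }t<T,\ s\in\mathcal S,\ p\in\mathbb R^d.\tag{6}$$

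Both sides of (6) are support functions. If $\mathbb B$ denotes a Euclidean unit ball, the condition reads
$$\sqrt2\,S\,\mathbb B\subset\sum_i\lambda_i^{-1/2}B_iR_i^{-1/2}\,\mathbb B.$$

**Corollary 2.** *Assume one regime, no jumps, $A=0$, $Q_i=0$, $G_i\succ0$, and constant $B_i,R_i,S$. Then*
$$\overline{\mathcal D}=\{\lambda:\ G_\pi^{-1}+TH_\pi\succeq0\ \text{ for all }\pi\in\Delta\}.$$

For $n$ identical scalar agents with a common index $\mu$, this is $2S^2\mu\le (GT)^{-1}+n^2B^2/R$.

**Remark 2 (Comparison with [1]).** For the pooled cost, (6) becomes $\sum_iB_iR_i^{-1}B_i^*\succeq2\lambda SS^*$. This is the non-strict form of the condition in [1, Remark 1], which is therefore exact when the state weights are arbitrary.

That remark also asserts $\sum_i\bar\lambda_i\le\bar\lambda$, where $\bar\lambda_i$ and $\bar\lambda$ are the non-cooperative and pooled thresholds. The inequality holds for the largest indices allowed by the sufficient conditions used there. It can fail for the true thresholds at given weights: if all $B_i$ vanish and the agents have the same state weights, then $\bar\lambda=\bar\lambda_i/n$.

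The next result measures how much of the domain linear strategies can reach.

**Theorem 2.** *Assume one regime and no jumps.*

1. *If $\lambda\in\overline{\mathcal D}$, then $c\lambda/n\in\mathcal D_{\rm lin}$ for every $c\in(0,1)$.*
2. *There is an absolute constant $\gamma>0$ with the following property. For every $n\ge2$ there is a game with $d=\lfloor n/2\rfloor$, constant coefficients and identity weights such that*
$$(\gamma n,\dots,\gamma n)\in\mathcal D,\qquad\text{while}\qquad\min_i\lambda_i<3\ \text{ for all }\lambda\in\mathcal D_{\rm lin}.$$
3. *The closures of $\mathcal D$ and $\mathcal D_{\rm lin}$ can differ already for $n=3$ and $d=2$.*

In the games of part 2, a linear strategy cannot prevent some direction of the noise from imposing a large cost on some agent. A nonlinear strategy spreads the effort against every direction over the whole population. Section 5.7 gives such a feedback explicitly.

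**Remark 3 (Side payments).** Suppose the agents may also redistribute their realized costs. By Hölder's inequality and proportional sharing [18], $\lambda$ is then feasible exactly when the pooled problem is well posed at $(\sum_i\lambda_i^{-1})^{-1}$. For the games of Theorem 2(2), dropping the running state cost and applying Corollary 2 bounds the resulting common index by $(n+1)/2$. So nonlinear control alone attains a fixed fraction of what complete mutual insurance would allow.

### 3.3 Jumps

**Proposition 1.** *Suppose that $\sum_iG_i(s)\succ0$ for all $s$, and that $\iint|M(t,s,\theta)|^2\nu(d\theta)dt>0$ for some $s$. Then $\mathcal D=\emptyset$.*

This is a short consequence of a classical tail estimate. It shows that jumps had to be excluded from the risk-averse results of [1].

## 4 Relationship Between the Adversarial and Risk-Sensitive Problems

**Theorem 3.** *Under the assumptions of Section 2, with no jumps, $\overline{\mathcal D}=\mathcal A$.*

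The adversary in Definition 3 chooses the disturbance and the regime path. At the end it also chooses which agent's cost counts. The agents see neither the future regimes nor this last choice, and (K2) expresses the adversary's freedom to randomize them.

The transition rates disappear for a simple reason. A disturbance of amplitude $r$ costs entropy of order $r^2$. Forcing the chain to follow a prescribed path approximately costs an amount independent of $r$.

Theorem 3 is consistent with the non-equivalence in [7], where the robust problem keeps the Markov law of the regime. Together with Theorem 1, it also gives an exact Riccati criterion for the deterministic multi-objective problem (4).

## 5 Proof of the Main Results

### 5.1 Removing the Mean Field

Consider the centered system
$$dx=\Big(Ax+\sum_jB_ju_j\Big)dt+S\,dW,\qquad x(0)=0.\tag{7}$$

**Lemma 1.** *We have $\lambda\in\mathcal D$ if and only if some progressive square-integrable $u$ in (7) satisfies $\mathbb Ee^{\lambda_i\ell_i}<\infty$ for all $i$.*

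*Proof.* Up to null sets, controls are nonanticipative functionals of $(W,s)$. By independence, the bar integrates out $W$. Hence $(X-\bar X,U-\bar U)$ solves (7), and $\ell_i\le L_i$.

Conversely, given $u$, put $U=\frac12\big(u(W,s)-u(-W,s)\big)$. Its state in (7) is $\frac12\big(x(W,s)-x(-W,s)\big)$. The function $e^{\lambda_i\ell_i}$ is convex and even in $(x,u)$, so its expectation does not increase. Moreover $\bar U=0$. Thus $\bar X$ and $L_i-\ell_i$ are bounded by deterministic constants. ∎

### 5.2 Scenarios and Square Completion

A *scenario* is a filtered probability space carrying:

- a progressive $\mathcal S$-valued process $\sigma(t)$, $t<T$, and a random terminal regime $\sigma(T)$;
- a random weight $\rho\in\Delta$ whose coordinates are bounded away from zero.

For progressive square-integrable $u$ and $v$, let $x$ solve (3) and put
$$J(u,v)=\mathbb E\sum_i\rho_i\lambda_i\ell_i(x,u).$$

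A *finite scenario on $[t_0,T]$* has finitely many outcomes, a grid $t_0<\dots<t_K=T$, and $\sigma$-fields $\mathcal G_0\subset\dots\subset\mathcal G_K$, the last containing all events. On $[t_k,t_{k+1})$ the information is $\mathcal G_k$ and the regime is a $\mathcal G_k$-measurable variable $\sigma_k$. On that interval we put $\pi(t)=\mathbb E[\rho\mid\mathcal G_k]$. We also write $\sigma_K=\sigma(T)$.

The Riccati process of a finite scenario solves (5) with $(\pi(t),\sigma(t))$ between grid points, subject to
$$P(T)=G_\rho(\sigma_K),\qquad P(t_{k+1}-)=\mathbb E[P(t_{k+1})\mid\mathcal G_k].$$
The scenario is *solvable* if this process exists on $[t_0,T]$.

**Lemma 2.** *The set $\mathcal K(t)$ consists of the pairs $(\mathbb E\rho,\mathbb EP(t))$ arising from solvable finite scenarios on $[t,T]$. If $\lambda\in\mathcal R$, every finite scenario is solvable.*

*Proof.* Backward induction using (K1)–(K3) gives $(\pi(t),P(t))\in\mathcal K(t)$ for as long as $P$ exists. This proves the second assertion and, by (K2), one inclusion.

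For the other inclusion, we check that the pairs arising from scenarios satisfy the three conditions. A one-point scenario gives (K1). For (K2), choose at random between two scenarios on a common refinement of their grids, and reveal the choice at the initial time. For (K3), prefix an interval with trivial information and regime $s$. ∎

**Lemma 3.** *Let $\lambda\in\mathcal R$. In every scenario on $[0,T]$, each progressive square-integrable $v$ admits a progressive square-integrable $u$ such that*
$$J(u,v)\le\tfrac12\mathbb E\int|v|^2dt.$$

*Proof.* First take a finite scenario. Since $x$ and $u$ are adapted, $\rho$ may be replaced by $\pi(t)$ in the running cost. Differentiate $\langle Px,x\rangle$ between grid points. The jumps have mean zero, because $x(t_{k+1})$ is $\mathcal G_k$-measurable. Completing squares gives
$$\begin{aligned}J(u,v)-\tfrac12\mathbb E\int|v|^2dt={}&\mathbb E\int\sum_i\pi_i\lambda_i\Big|R_i^{1/2}\Big(u_i+\frac{R_i^{-1}B_i^*Px}{\pi_i\lambda_i}\Big)\Big|^2dt\\&-\tfrac12\mathbb E\int|v-2S^*Px|^2dt.\end{aligned}$$
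The feedback that cancels the first integral proves the claim.

Now take a general scenario. Choose adapted step processes $v^j,\sigma^j$, with deterministic grids and finitely many values, such that $v^j\to v$ in $L^2$ and $\sigma^j\to\sigma$ in measure. For $\sigma^j$, identify $\mathcal S$ with a set of unit vectors, approximate in $L^2$, and round. Keep $\sigma^j(T)=\sigma(T)$. Choose finitely valued $\rho^j\to\rho$ uniformly, within a compact subset of $\Delta$.

These data generate finite scenarios whose information before $T$ is contained in the original filtration. The first step gives progressive controls $u^j$ with $J_j(u^j,v^j)\le\frac12\mathbb E\int|v^j|^2dt$. They are bounded in $L^2$, so a subsequence converges weakly to a progressive $u$.

Write $J(u,v)=\|\mathcal T(u,v)\|^2$, where the bounded linear operator $\mathcal T$ has components
$$\sqrt{\rho_i\lambda_i}\,\big(G_i^{1/2}x(T),\ Q_i^{1/2}x,\ R_i^{1/2}u_i\big).$$
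Define $\mathcal T_j$ in the same way. The coefficients converge boundedly in measure. The transition matrices of $A$ are bounded and converge uniformly in time, in probability. By dominated convergence, $\mathcal T_j^*\to\mathcal T^*$ strongly. Hence $\mathcal T_j(u^j,v^j)\to\mathcal T(u,v)$ weakly, and lower semicontinuity of the norm completes the proof. ∎

**Lemma 4.** *If $\lambda\notin\mathcal R$, there are a finite scenario on $[0,T]$ and a bounded adapted $v$ such that, for every adapted square-integrable $u$,*
$$J(u,v)\ge\beta:=\tfrac12\mathbb E\int|v|^2dt>0.$$

*Proof.* Choose $(\pi',P')\in\mathcal K(t')$ and $s$ such that (5), with $P(t')=P'$, has no solution on $[0,t']$. In regime $s$, solve
$$\dot Y_1=AY_1-H_{\pi'}Y_2,\qquad\dot Y_2=-A^*Y_2-Q_{\pi'}Y_1,\qquad Y_1(t')=I,\quad Y_2(t')=P'.$$
If $Y_1$ were invertible throughout, $Y_2Y_1^{-1}$ would solve (5). So $Y_1(t_*)\xi=0$ for some $t_*\in[0,t')$ and some nonzero $\xi\in\mathbb R^{d\times m}$.

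By Lemma 2, $(\pi',P')$ comes from a solvable finite scenario on $[t',T]$, with Riccati process $P$. Extend it to $[0,T]$ using regime $s$ before $t'$. The only information before $t'$ is an independent fair sign $\varepsilon$, revealed at $t_*$. Define $(x^\circ,p)$ as follows:

- On $[0,t_*)$ it is zero.
- On $[t_*,t')$ it equals $\varepsilon(Y_1\xi,Y_2\xi)$.
- On $[t',T]$, let $\dot x^\circ=(A-H_\pi P)x^\circ$ with $x^\circ(t')=\varepsilon\xi$, and put $p=Px^\circ$.

The process $x^\circ$ is continuous and starts at zero. Between grid points,
$$\dot x^\circ=Ax^\circ-H_\pi p,\qquad\dot p=-A^*p-Q_\pi x^\circ,$$
and $p(T)=G_\rho x^\circ(T)$. Every jump of $p$ has conditional mean zero. At $t_*$ this is due to the random sign.

Put $v=2S^*p$ and $u_i^\circ=-(\pi_i\lambda_i)^{-1}R_i^{-1}B_i^*p$. Then $x^\circ$ solves (3) with inputs $(u^\circ,v)$. Let $x$ solve (3) with inputs $(u,v)$, where $u$ is any adapted control. Differentiating $\langle p,x\rangle$ gives
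$$\mathbb E\Big[\langle G_\rho x^\circ(T),x(T)\rangle+\int\Big(\langle Q_\pi x^\circ,x\rangle+\sum_i\pi_i\lambda_i\langle R_iu_i^\circ,u_i\rangle\Big)dt\Big]=\beta.$$
The left side is $\langle\mathcal T(u^\circ,v),\mathcal T(u,v)\rangle$. Taking $u=u^\circ$ yields $J(u^\circ,v)=\beta$. The Cauchy–Schwarz inequality then gives $\beta^2\le\beta J(u,v)$.

Finally, $\beta=0$ would force $v=0$ and $u^\circ=0$, hence $x^\circ=0$. This contradicts $x^\circ(t')=\varepsilon\xi$. ∎

### 5.3 Proof of Sufficiency (Theorem 1, Part 1)

Let $\lambda\in\mathcal R$ and $c\in(0,1)$. Write $\ell_i(u)$ for the cost in (7). We minimize a truncated exponential cost and bound the minimum independently of the truncation.

*Step 1: truncation.* For $b\ge2$, let
$$\phi_b(y)=\max_{0\le z\le b}(zy-z\log z+z).$$
This function is convex and increasing, with $\phi_b'(y)=\min(e^y,b)$. As $b\to\infty$, it increases to $e^y$. Define
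$$F_b(u,a)=a+\sum_i\mathbb E\phi_b\big(c\lambda_i\ell_i(u)-a\big),\qquad a\in\mathbb R.$$
The functional $F_b$ is finite, continuous and convex. The choices $z=0$, $z=2$ and $z=1/n$ give
$$F_b\ge a,\qquad F_b\ge(1-2n)a,\qquad F_b\ge\frac cn\sum_i\lambda_i\mathbb E\ell_i(u).$$
So it is coercive and has a minimizer $(u_b,a_b)$.

*Step 2: the scenario defined by the minimizer.* Put
$$Z_i=\min\big(e^{c\lambda_i\ell_i(u_b)-a_b},b\big),\qquad Z=\sum_iZ_i.$$
Differentiation in $a$ gives $\mathbb EZ=1$. Since $\ell_i\ge0$, this forces $a_b\ge0$, and $e^{-a_b}\le Z_i\le b$. Therefore $d\mathbb Q=Z\,d\mathbb P$, the regime process $s$ and the weights $\rho_i=Z_i/Z$ define a scenario. Its square-integrable processes are the same as under $\mathbb P$.

Differentiation in $u$ is justified because $\phi_b'$ is bounded. It shows that $u_b$ is a critical point, hence a minimizer, of the convex functional $u\mapsto\mathbb E\sum_iZ_i\lambda_i\ell_i(u)$ with the $Z_i$ held fixed.

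The maximum defining $\phi_b$ is attained at $z=Z_i$. Also $\sum_iZ_i\log Z_i\ge Z\log Z-Z\log n$. Consequently,
$$F_b(u_b,a_b)\le c\,\min_u\mathbb E^{\mathbb Q}\sum_i\rho_i\lambda_i\ell_i(u)-\operatorname{Ent}(\mathbb Q)+\log n+1.\tag{8}$$

*Step 3: a uniform bound.* The martingale $\mathbb E[Z\mid\mathcal F_t]$ is bounded and bounded away from zero. Its Kunita–Watanabe decomposition and Girsanov's theorem give a predictable square-integrable $v$ such that $\tilde W=W-\int_0^\cdot v\,dt$ is a $\mathbb Q$-Brownian motion.

Apply (1) to $g=\int\langle h,dW\rangle-\frac12\int|h|^2dt$ with $h=v\mathbf 1_{\{|v|\le j\}}$, and let $j\to\infty$. This gives
$$\tfrac12\mathbb E^{\mathbb Q}\int|v|^2dt\le\operatorname{Ent}(\mathbb Q).$$

The solution of (7) is the solution of (3) plus the process $y$ defined by $dy=Ay\,dt+S\,d\tilde W$, $y(0)=0$. Itô's formula and Gronwall's inequality give
$$\mathbb E^{\mathbb Q}\sum_i\lambda_i\ell_i(y,0)\le C_0^2,$$
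with $C_0$ independent of $\mathbb Q$. By Lemma 3 and the triangle inequality, the minimum in (8) is at most $\big(\sqrt{\operatorname{Ent}(\mathbb Q)}+C_0\big)^2$. Maximizing over the value of the entropy yields
$$F_b(u_b,a_b)\le C_1:=\frac{c}{1-c}C_0^2+\log n+1.$$

*Step 4: removing the truncation.* Since $0\le a_b\le C_1$, the set
$$\mathcal C_b=\Big\{u:\ \sum_i\mathbb E\phi_b\big(c\lambda_i\ell_i(u)-C_1\big)\le C_1\Big\}$$
contains $u_b$. These sets are closed, convex and decreasing in $b$. They are bounded in $L^2$, because $\phi_b(y)\ge1+y$. By weak compactness they have a common point $u$. Monotone convergence gives
$$\sum_i\mathbb Ee^{c\lambda_i\ell_i(u)}\le C_1e^{C_1},$$
and Lemma 1 applies. ∎

### 5.4 Proof of Necessity (Theorem 1, Part 2)

Let $\lambda\notin\mathcal R$. Suppose that, for some $c>0$, a control $u$ in (7) satisfies $\log\mathbb Ee^{c\lambda_i\ell_i}\le a<\infty$ for all $i$. We show that $c\le1$.

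Take the finite scenario, $v$ and $\beta$ of Lemma 4, and denote the outcomes of the scenario by $\omega$. For $\delta$ smaller than half the shortest grid interval, put
$$I_\delta=[T-\delta,T)\cup\bigcup_{k<K}[t_k,t_k+\delta).$$

*Step 1: making the chain follow the scenario.* Cut $[0,T]$ at the grid points and at $T-\delta$. For each $\omega$, generate a regime path piece by piece. On the piece starting at $t_k$, run the chain from its current state, conditioned to equal $\sigma_k(\omega)$ from $t_k+\delta$ to the end of the piece. On the last piece, condition on $s(T)=\sigma_K(\omega)$.

By irreducibility, each conditioning event has positive probability from every starting state. The resulting law therefore has density at most some $C_\delta$ with respect to the law of the chain. Under it, $s=\sigma(\omega)$ outside $I_\delta$.

Let $\mathbb Q_r^\omega$ be the product of this law and the law of a Brownian motion with drift $rv(\cdot,\omega)$, where $r>0$. Then
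$$\operatorname{Ent}(\mathbb Q_r^\omega)\le\frac{r^2}2\int|v(t,\omega)|^2dt+\log C_\delta.$$
Write $\mathbf E$ for expectation when $\omega$ is drawn first and $(W,s)$ is then drawn from $\mathbb Q_r^\omega$. Put
$$\Lambda_r^2=\mathbf E\sum_i\rho_i\lambda_i\ell_i(x,u).$$
Applying (1) for each $i$ and $\omega$, and averaging, gives
$$c\Lambda_r^2\le r^2\beta+a+\log C_\delta.\tag{9}$$

*Step 2: comparison with the scenario.* Let $u'=u\mathbf 1_{I_\delta^c}$. Let $x'$ solve (3) with regime $\sigma(\omega)$, control $u'$ and disturbance $rv$. Denote the corresponding costs by $\ell_i'$.

Below, $C$ is independent of $r$ and $\delta$. We have $(\mathbf E\int|u|^2dt)^{1/2}\le C\Lambda_r$. Gronwall's inequality gives
$$\sup_t(\mathbf E|x(t)|^2)^{1/2}\le C(\Lambda_r+r+1).$$
Outside $I_\delta$, the equations for $x$ and $x'$ have the same drift coefficients and inputs. The set $I_\delta$ has measure $(K+1)\delta$, and the martingale term in $x$ has bounded variance. Thus
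$$\sup_t(\mathbf E|x(t)-x'(t)|^2)^{1/2}\le C\sqrt\delta\,(\Lambda_r+r)+C.$$
The cost weights also agree outside $I_\delta$, including at $T$, and $u'$ vanishes on $I_\delta$. It follows that
$$\Big(\mathbf E\sum_i\rho_i\lambda_i\ell_i'\Big)^{1/2}\le\Lambda_r+C\sqrt\delta\,(\Lambda_r+r)+C.\tag{10}$$

*Step 3: the lower bound.* For $t\in[t_k,t_{k+1})\setminus I_\delta$, the restriction of $\mathbb Q_r^\omega$ to $\mathcal F_t$ depends only on the atom of $\mathcal G_k$ containing $\omega$. Hence
$$\hat u(t,\omega)=\mathbb E^{\mathbb Q_r^\omega}u'(t)$$
is adapted in the finite scenario. Jensen's inequality and Lemma 4 give
$$\mathbf E\sum_i\rho_i\lambda_i\ell_i'\ge J(\hat u,rv)=r^2J(\hat u/r,v)\ge r^2\beta.$$
Combine this with (9) and (10), divide by $r$, and let $r\to\infty$. We obtain
$$\sqrt\beta\le\sqrt{\beta/c}+C\sqrt\delta\,\big(\sqrt{\beta/c}+1\big).$$
Letting $\delta\to0$ gives $c\le1$. Together with Lemma 1, this proves part 2. The remaining assertions of Theorem 1 follow from parts 1 and 2 and the definition of $\mathcal R$. ∎

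### 5.5 Proof of the Adversarial Statement (Theorem 3)

Let $\lambda\in\mathcal A$, and suppose that $c\lambda\notin\mathcal R$ for some $c<1$. Apply Lemma 4 to $c\lambda$. In the resulting scenario, the causal rule of Definition 3 produces an adapted control. By (4), its cost with indices $c\lambda$ is at most $c\beta<\beta$, a contradiction. So $\lambda\in\overline{\mathcal D}$ by Theorem 1.

Conversely, let $\lambda\in\overline{\mathcal D}$. First fix a finite set $\Omega_0$ of perturbations $\omega=(v_\omega,\sigma_\omega)$. Let $\mathcal Y$ be the set of arrays $(y_{i\omega})$ for which some causal rule on $\Omega_0$ satisfies
$$y_{i\omega}\ge\lambda_i\ell_i(\omega)-\tfrac12\int|v_\omega|^2dt\qquad\text{for all }i,\omega.$$
This set is convex, bounded below, and stable under increasing coordinates. It is closed, by weak compactness in $L^2$.

If $0\notin\mathcal Y$, separation gives weights $w_{i\omega}\ge0$ with $\inf_{y\in\mathcal Y}\sum w_{i\omega}y_{i\omega}>0$. Since $\mathcal Y$ is bounded below, we may take the weights strictly positive, with sum one.

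Give $\omega$ the probability $\sum_iw_{i\omega}$, and put $\rho_i(\omega)=w_{i\omega}/\sum_jw_{j\omega}$. Let the information at time $t$ be the partition of $\Omega_0$ by a.e. agreement on $[0,t]$. After changing the perturbations on a null set of times in $[0,T)$, this is a scenario in which $v$ is progressive. Progressive controls are causal, so
$$\inf_uJ(u,v)>\tfrac12\mathbb E\int|v|^2dt.$$
But $c\lambda\in\mathcal R$ for every $c<1$. Lemma 3 therefore gives $c\inf_uJ(u,v)\le\frac12\mathbb E\int|v|^2dt$ for every such $c$, a contradiction. Thus (4) can be met on every finite set of perturbations.

For each perturbation, the controls satisfying (4) form a nonempty weakly compact subset of $L^2$. The product of these sets is compact. Each causality constraint involves two perturbations and is closed in the product. We have shown that any finite family of these constraints can be met, so all of them can be met at once. Hence $\lambda\in\mathcal A$. ∎

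### 5.6 Proof of the Corollaries

Along a solution, (5) is the Lyapunov equation $\dot P+\tilde A^*P+P\tilde A+Q_\pi=0$, with $\tilde A=A-\frac12H_\pi P$. So it preserves positive definiteness and semidefiniteness backward in time.

*Proof of Corollary 1.* For $a_i\ge0$,
$$\inf_{\pi\in\Delta}\sum_i\frac{a_i^2}{\pi_i}=\Big(\sum_ia_i\Big)^2.$$
Thus (6) says that $H_\pi\succeq0$ for all $\pi$, $s$ and $t<T$. In that case (5) is an ordinary regulator equation, which has a global backward solution from every positive semidefinite matrix. Hence $\lambda\in\mathcal R$ for all state weights.

Suppose instead that (6) fails. Replace $\lambda$ by $c\lambda$, with $c<1$ so close to one that it still fails. By right-continuity, there are $\pi$, $s$, a unit vector $p$ and $\eta>0$ such that $\langle H_\pi p,p\rangle\le-\eta$ on a nontrivial time interval.

Choose $G_i=I$, and choose the $Q_i$ so that $Q_\pi=\kappa I$. Suppose (5) has a solution on $[0,T]$ with $P(T)=G_\pi$. Its inverse $Y$ satisfies
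$$\dot Y=AY+YA^*+\kappa Y^2-H_\pi.$$
For large $\kappa$, the function $y=\langle Yp,p\rangle$ then obeys $\dot y\ge\frac12(\kappa y^2+\eta)$ on that interval. So the bounded function $\arctan(y\sqrt{\kappa/\eta})$ has derivative at least $\frac12\sqrt{\kappa\eta}$ there. This is impossible for large $\kappa$. By Theorem 1, the original $\lambda$ lies outside $\overline{\mathcal D}$ for these weights. ∎

*Proof of Corollary 2.* For constant $\pi$, the solution of (5) with $P(T)=G_\pi$ has inverse $G_\pi^{-1}+(T-t)H_\pi$. Applying this to $c\lambda\in\mathcal R$ and letting $c\uparrow1$ proves necessity.

For sufficiency, fix a matrix $v$. Put $e=\sum_jB_ju_j+Sv$ and
$$g_i(u)=\lambda_i\big(T\langle G_ie,e\rangle+\langle R_iu_i,u_i\rangle\big).$$
The matrix $\Xi=T^{-1}G_\pi^{-1}+H_\pi+2SS^*$ is positive definite and dominates $2SS^*$. Therefore
$$\min_u\sum_i\pi_ig_i(u)=\langle\Xi^{-1}Sv,Sv\rangle\le\tfrac12|v|^2.$$
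By separation, as in Section 5.5, some $u$ has $\max_ig_i(u)\le\frac12|v|^2$. The one of least norm is a Borel function of $v$. Apply it at each time. Since
$$\langle G_ix(T),x(T)\rangle\le T\int\langle G_i\dot x,\dot x\rangle dt,$$
this rule satisfies (4). Theorem 3 completes the proof. ∎

### 5.7 Proof of the Statement on Linear Strategies (Theorem 2)

*Part 1.* By Theorem 1, $\lambda'=c\lambda$ belongs to $\mathcal R$. Solve (5) for $\lambda'$ with $\pi_i=1/n$ and $P(T)=G_\pi$. Use the feedback $u_i=-(\pi_i\lambda_i')^{-1}R_i^{-1}B_i^*Px$ in (7). As in [2], Itô's formula gives
$$\frac1n\sum_i\lambda_i'\ell_i=m\int\operatorname{tr}(S^*PS)\,dt+\int\langle2S^*Px,dW\rangle-\frac12\int|2S^*Px|^2dt.$$
A stochastic exponential has mean at most one, so $\mathbb Ee^{\lambda_i'\ell_i/n}<\infty$ for each $i$. The profile $U=u$ is linear and centered, so $L_i-\ell_i$ is bounded.

*A family of games.* Given $f_1,\dots,f_n\in\mathbb R^d$ and $g>0$, take
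$$T=1,\quad A=0,\quad S=I,\quad B_i=f_i,\quad R_i=1,\quad Q_i=I,\quad G_i=gI.$$
Let each hatted coefficient equal the unhatted one. To have square matrices as in [1], pad $B_i$ with zero columns and take $R_i=I$.

Define $\mu_*$ by
$$\sqrt{2\mu_*}=\min_{|p|=1}\sum_i|\langle f_i,p\rangle|.$$
By Corollary 1, $(\mu,\dots,\mu)\in\mathcal D$ whenever $0<\mu<\mu_*$.

Now suppose a linear profile has finite costs at $\lambda$, and put $\mu=\min_i\lambda_i$. Restrict attention to first columns. With $\eta_i=\int u_i\,dt$, we have
$$x(1)=W(1)+\sum_if_i\eta_i,\qquad\eta_i^2\le\ell_i,\qquad g|x(1)|^2\le\ell_1.$$
The variables $\eta_i$ and $x(1)$ are centered Gaussian. Finiteness of the costs forces each $\eta_i$ to have variance below $1/(2\mu)$, and each coordinate of $x(1)$ to have variance below $1/(2\mu g)$. Therefore
$$d=\mathbb E\langle x(1),W(1)\rangle-\sum_i\mathbb E\big[\eta_i\langle f_i,W(1)\rangle\big]\le\frac d{\sqrt{2\mu g}}+\frac{\sum_i|f_i|}{\sqrt{2\mu}}.$$
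Equivalently,
$$\sqrt{2\mu}\le g^{-1/2}+\frac1d\sum_i|f_i|.\tag{11}$$

*Part 2.* Kashin's theorem [15] (see also [16, Theorem 2.2]) provides an absolute constant $c_0>0$ and, for every $d$, vectors $f_1,\dots,f_{2d}\in\mathbb R^d$ such that
$$\sum_if_if_i^*=I,\qquad\sum_i|\langle f_i,p\rangle|\ge c_0\sqrt d\,|p|\quad\text{for all }p\in\mathbb R^d.$$
Take $d=\lfloor n/2\rfloor$ and $g=1$, and put $f_n=0$ if $n$ is odd. Then $\mu_*\ge c_0^2d/2\ge c_0^2n/6$, so we may take $\gamma=c_0^2/12$.

On the other hand, $\sum_i|f_i|^2=d$ gives $\sum_i|f_i|\le\sqrt2\,d$. By (11), linear strategies require $\mu\le(1+\sqrt2)^2/2<3$.

*Part 3.* Take three unit vectors in the plane at mutual angles of $120^\circ$, and let $g=100$. Since the vectors sum to zero,
$$\sum_i|\langle f_i,p\rangle|=2\max_i|\langle f_i,p\rangle|\ge\sqrt3\,|p|.$$
Thus $\mu_*\ge1.5$, whereas (11) gives $\mu\le1.28$. ∎

**Remark 4 (An explicit nonlinear feedback).** In these games, every $z\in\mathbb R^d$ can be written as
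$$z=\sum_i\psi_i(z)f_i,\qquad|\psi_i(z)|\le|z|/\sqrt{2\mu_*}.$$
Among these representations choose the one of least Euclidean norm, so that $\psi$ is Borel and odd. Apply $U_i=-\alpha\psi_i(X-\bar X)$ column by column. Then $\bar U=0$ and $dx=-\alpha x\,dt+dW$.

If $\mu<\mu_*$ and $\alpha$ is large, Itô's formula gives
$$\mu\ell_i\le\frac\alpha2|x(1)|^2+\frac{\alpha^2}2\int|x|^2dt=\frac{\alpha dm}2+\int\langle\alpha x,dW\rangle-\frac12\int|\alpha x|^2dt.$$
So $\mathbb Ee^{\mu\ell_i}\le e^{\alpha dm/2}$ for every $i$. The state remains Gaussian, and only the division of effort is nonlinear.

### 5.8 Proof of the Statement on Jumps (Proposition 1)

With jumps, $x=X-\bar X$ solves (7) with the compensated Poisson term added. Let $x^0$ be the solution for $u=0$. Variation of constants and the assumption on the $G_i$ give, pathwise,
$$|x^0(T)|^2\le C\Big(|x(T)|^2+\sum_i\int|u_i|^2dt\Big)\le C'\max_i\lambda_iL_i.$$
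So $\lambda\in\mathcal D$ would imply $\mathbb Ee^{\epsilon|x^0(T)|^2}<\infty$ for some $\epsilon>0$.

Given the regime path, $x^0(T)$ is infinitely divisible. Away from zero, its Lévy measure is the image of $dt\,\nu(d\theta)$ under $\Phi(T,t)M(t,s(t),\theta)$, where $\Phi$ is the invertible transition matrix of $A$. By irreducibility, this measure is nonzero with positive probability.

An infinitely divisible vector $\xi$ with nonzero Lévy measure satisfies $\mathbb Ee^{\alpha|\xi|\log|\xi|}=\infty$ for large $\alpha$ [19, Theorem 26.1]. Hence $\mathbb Ee^{\epsilon|\xi|^2}=\infty$ for every $\epsilon>0$, a contradiction. ∎

## 6 Concluding Remarks

For Brownian noise and irreducible regime switching, we have determined up to its boundary the set of risk indices that cooperating agents can sustain. Its closure is described both by a convexified Riccati flow and by a deterministic attenuation problem. With one regime, linear strategies can miss a factor of order $n$, and this order is sharp.

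We have not decided which boundary points belong to $\mathcal D$. Nor have we determined how much of $\mathcal D$ can be reached by Nash equilibria in nonlinear strategies. The equilibria of [1] are linear, so for large $n$ they cannot reach most of the domain in the games of Theorem 2(2).
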